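\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\Ex}[1]{\left\langle#1\right\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\teps}{\widetilde{\epsilon}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proofof}[1]{\paragraph{Proof of #1:}}{\hfill$\square$\par\medskip}

\title{Spiking moments in linear Hawkes networks:\\ a corrected formula with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The main theorem of Gilson and Pfister states that recurrent connections act on every moment of a linear Hawkes network by a tensor convolution. We show that this is false as stated. At any order $p\geq 2$ with finite moments, it holds only if the recurrent input vanishes. We then prove a corrected mapping, valid at all orders, in which their expression is one term of a sum over partitions. The kernels are non-negative, and the external inputs may be non-stationary and arbitrarily correlated. We assume that the network has finitely many spikes in its past, or else that its mean rate is locally integrable and obeys the usual first-order formula. For deterministic inputs, the corrected mapping agrees with known cumulant formulas. The proof gives each spike a random parent, after which the conditional intensity cancels. It uses no cluster representation, generating functional or moment estimate. Their theorem for afferent connections, which is correct, follows in a few lines.
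\end{abstract}

\section{Introduction}

Correlations between spike trains depend both on the inputs that neurons receive and on the connections between them. The linear Hawkes process \citep{H71} is one of the few models in which the two effects can be computed exactly. \citet{GP} studied this question for moments of any order and inputs with any correlation structure. Their main result (Theorem~2 in their paper) reads
\begin{equation}\label{eq:GP}
 Y^p=\teps^{\,p}\circledast Y^{p,\epsilon=0}\ .
\end{equation}
Here $Y^p$ is the output moment of order $p$, and $Y^{p,\epsilon=0}$ is the same moment with the recurrent kernel $\epsilon$ removed. The right-hand side convolves each of the $p$ variables with the effective kernel $\teps=\sum_{k\geq0}\epsilon^{\ast k}$.

No proof of Eq.~\eqref{eq:GP} can be given, because it is false. For two neurons and one synapse, it predicts a spike count with mean $1/4$ and mean square $1/8$ (Example~\ref{ex:counter}). The purpose of this paper is to state the correct mapping for the same model and to prove it as simply as possible.

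Correct formulas are known for deterministic inputs. \citet{JHR} expressed the stationary cumulants as sums over trees, and \citet{Ocker} obtained diagrammatic expansions from path integrals. The shortest derivation that we know, and the closest to this work, is that of \citet{Pri}, extended to networks by \citet{PT}. It starts from the theorem of \citet{HO} that a Hawkes process is a Poisson cluster process. It then derives a fixed-point equation for the generating functional of a cluster \citep[see also][]{Ada}, expands it with the Fa\`a di Bruno formula, and solves a renewal equation at each order. The recursion in Definition~\ref{def:g} below is Privault's. Where his results apply, random inputs can be treated by conditioning on them. For such inputs, \citet{JL} give the integrated cumulants up to order three.

Apart from the correction, our contribution is therefore the proof, which works directly from the conditional intensity $\nu$. We let each spike choose a parent with probability proportional to that parent's contribution to $\nu$. The probability of a given genealogy then has one factor $1/\nu$ per spike. Averaging over the spikes supplies one factor $\nu$ per spike, and the two cancel. Both devices come from statistics. The random choice of parents is the stochastic declustering of \citet{ZOV}, and the weights $1/\nu$ are used in residual analysis \citep{Bad,AS}. We have not seen them combined to compute moments.

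Our three theorems are numbered like their counterparts in \citet{GP}. Theorem~\ref{th:aff} recovers their mapping for afferent connections. Theorem~\ref{th:rec} replaces Eq.~\eqref{eq:GP}, for non-negative kernels and under Assumption~\ref{as:past}, which excludes activity sustained from the infinite past. Theorem~\ref{th:cum} gives the version for cumulants when the moments are finite.

\section{Results}

Write $I_n=\{1,\dots,n\}$. A point $z=(i,t)$ of $E=I_n\times\mathbb{R}$ consists of a neuron and a time, and $\int\dd z$ means $\sum_i\int\dd t$. The afferent kernels $\gamma_{ik}$ and the recurrent kernels $\epsilon_{ij}$ are measurable, non-negative and zero for $t\leq0$. For $z=(i,t)$ and $w=(j,s)$ we put $\epsilon(z,w)=\epsilon_{ij}(t-s)$. The input spike trains $x$ and the driving intensities $\lambda\geq0$, both possibly random, form the \emph{drive}
\[
 \mu(z)=\lambda_i(t)+\sum_k(\gamma_{ik}\ast x_k)(t)\ .
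\]
Angular brackets denote the expectation over all sources of randomness. Apart from cumulants, all quantities lie in $[0,\infty]$, with $0\cdot\infty=0$. Sums, integrals and expectations can thus be exchanged by Tonelli's theorem.

\begin{definition}[Hawkes network]\label{def:hawkes}
A Hawkes network is a random set of spikes $y\subset E$, finite in bounded time windows and without simultaneous spikes, with the following property. The function
\[
 \nu(z)=\mu(z)+(\epsilon\ast y)(z)=\mu(z)+\sum_{w\in y}\epsilon(z,w)
\]
is almost surely locally integrable, and
\begin{equation}\label{eq:int}
 \Ex{\sum_{z\in y}H(z)}=\Ex{\int H(z)\,\nu(z)\,\dd z}
\end{equation}
for every predictable $H\geq0$. Predictable means that $H(z)$ is a measurable function of $z$, of $(x,\lambda)$ and of the spikes strictly earlier than $z$.
\end{definition}

Eq.~\eqref{eq:int} is the standard meaning of ``$\nu$ is the conditional intensity of $y$'' \citep{Bre}. As in \citet{GP}, the inputs are external: the intensity is conditioned on the whole of $x$ and $\lambda$. Taking for $H$ the indicator of $\nu\in\{0,\infty\}$ shows that, almost surely, $0<\nu<\infty$ at every spike. A quotient by $\nu(z)$ is set to zero wherever $\nu(z)\in\{0,\infty\}$.

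\begin{notation}[Moments]
A test function is a measurable map $f:E\to[0,\infty]$. We write $y[f]=\sum_{z\in y}f(z)$ and $\mu[f]=\int f(z)\mu(z)\,\dd z$, and likewise for other spike trains and intensities. The moments of the output and of the drive are
\[
 Y^p[f_1,\dots,f_p]=\Ex{\prod_{r=1}^p y[f_r]}\ ,\qquad
 D^p[f_1,\dots,f_p]=\Ex{\prod_{r=1}^p \mu[f_r]}\ .
\]
In the same way, $X^p$, $\Lambda^p$ and $\Gamma^p$ are the moments of $x$, $\lambda$ and $\gamma\ast x$, and $Y^{p,\epsilon=0}$ is the moment of the uncoupled network with the same drive. Moments of order $0$ equal $1$. The set of partitions of a finite set $S$ is $\cP(S)$, and $\cP_p=\cP(I_p)$.
\end{notation}

These numbers are the moment tensors of \citet{GP} integrated against $f_1(z_1)\cdots f_p(z_p)$. They determine the tensors, including their Dirac components.

\begin{notation}[Weights of a forest]
Let $V$ be a finite rooted forest, in which $\pi(v)$ is the parent of a non-root vertex $v$. For a placement $\bz=(z_v)_{v\in V}\in E^V$, put
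\[
 W_v(\bz)=\begin{cases}\mu(z_v)&\text{if $v$ is a root,}\\ \epsilon(z_v,z_{\pi(v)})&\text{otherwise.}\end{cases}
\]
We write $y^V_{\neq}$ for the set of placements of $V$ on distinct spikes.
\end{notation}

\begin{proposition}[Cancellation of the intensity]\label{prop:cancel}
For every Hawkes network, every finite rooted forest $V$ and every measurable $\phi(\bz)\geq0$, which may also depend on $(x,\lambda)$,
\begin{equation}\label{eq:cancel}
 \Ex{\sum_{\bz\in y^V_{\neq}}\phi(\bz)\prod_{v\in V}\frac{W_v(\bz)}{\nu(z_v)}}
 =\Ex{\int_{E^V}\phi(\bz)\prod_{v\in V}W_v(\bz)\,\dd\bz}\ .
\end{equation}
\end{proposition}

\begin{proofof}{Proposition~\ref{prop:cancel}}
We use induction on $|V|$, the empty forest being trivial. Equal times do not occur on the left and have measure zero on the right. By additivity in $\phi$, we may thus assume that $\phi$ vanishes unless a fixed vertex $u$ is placed strictly later than all others. If $u$ has a child, both sides vanish by causality. Otherwise, let $V'=V\setminus\{u\}$. The left-hand side is $\langle\sum_{z\in y}H(z)\rangle$ with
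\[
 H(z)=\sum_{\bz'\in y^{V'}_{\neq}}\phi(\bz',z)\,\frac{W_u(\bz',z)}{\nu(z)}\prod_{v\in V'}\frac{W_v(\bz')}{\nu(z'_v)}\ .
\]
Only spikes earlier than $z$ enter $H(z)$, so Eq.~\eqref{eq:int} applies. Its factor $\nu(z)$ cancels the denominator. This also holds where $\nu(z)=0$, because $W_u(\bz',z)$ is one of the terms of $\nu(z)$. We are left with the left-hand side of Eq.~\eqref{eq:cancel} for $V'$ and
\[
 \phi'(\bz')=\int\phi(\bz',z)\,W_u(\bz',z)\,\dd z\ ,
\]
and the induction hypothesis gives the result.
\end{proofof}

\subsection{Network with afferent connections only}

\begin{theorem}[Mapping for afferent connections]\label{th:aff}
For all $p\geq1$ and all test functions,
\begin{equation}\label{eq:aff}
 Y^{p,\epsilon=0}[f_1,\dots,f_p]=\sum_{\Phi\in\cP_p}D^{|\Phi|}\Big[\prod_{r\in S}f_r:S\in\Phi\Big]\ .
\end{equation}
If $x$ and $\lambda$ are independent, the moments of the drive are
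\begin{equation}\label{eq:drive}
 D^q[f_1,\dots,f_q]=\sum_{A\subset I_q}\Gamma^{|A|}[f_r:r\in A]\;\Lambda^{q-|A|}[f_r:r\notin A]\ ,
\end{equation}
where $\Gamma^q[f_1,\dots,f_q]=X^q[Gf_1,\dots,Gf_q]$ and $Gf(k,s)=\sum_i\int f(i,t)\gamma_{ik}(t-s)\,\dd t$.
\end{theorem}

\begin{proofof}{Theorem~\ref{th:aff}}
Expand $\prod_r y[f_r]$ as a sum over $p$-tuples of spikes, and sort the tuples by the partition $\Phi$ that records which entries coincide. For each $\Phi$, apply Proposition~\ref{prop:cancel} to the forest with one isolated root per block, with $\phi(\bz)=\prod_{S\in\Phi}\prod_{r\in S}f_r(z_S)$. All the quotients equal $1$ since $\nu=\mu$, and Eq.~\eqref{eq:aff} follows. For Eq.~\eqref{eq:drive}, multiply out the factors $\mu[f_r]=x[Gf_r]+\lambda[f_r]$ and use independence.
\end{proofof}

This is Theorem~1 of \citet{GP}: their generalized delta function on a block $S$ produces the pointwise product $\prod_{r\in S}f_r$.

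\subsection{Network with recurrent connections}

\begin{definition}[Recurrent operators]
For a test function $f$, let
\[
 Kf(w)=\int f(z)\,\epsilon(z,w)\,\dd z\ ,\qquad Rf=\sum_{k\geq0}K^kf=f+KRf\ .
\]
\end{definition}

The operators $K$ and $R$ are the transposes of convolution by $\epsilon$ and by $\teps$. Eq.~\eqref{eq:GP} therefore asserts that
\begin{equation}\label{eq:GP2}
 Y^p[f_1,\dots,f_p]=Y^{p,\epsilon=0}[Rf_1,\dots,Rf_p]\ .
\end{equation}

\begin{example}[Counterexample with one synapse]\label{ex:counter}
Take two neurons with $\gamma=0$, $\lambda_1=\mathbf{1}_{[0,1]}$ and $\lambda_2=0$. The only non-zero kernel is $\epsilon_{21}=c\,\mathbf{1}_{(0,1]}$, with $c>0$. Let $f$ be the indicator of $\{2\}\times[0,2]$, so that $N=y[f]$ counts the spikes of neuron~2.

In the uncoupled network only neuron~1 fires. Its spikes lie in $[0,1]$, where $Rf(1,\cdot)=c$, and their number $M$ is Poisson with mean $1$. Eq.~\eqref{eq:GP2} thus gives $\langle N\rangle=c$ and $\langle N^2\rangle=c^2\langle M^2\rangle=2c^2$. For $c=1/4$ this contradicts $N^2\geq N$.

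In fact, given the spikes of neuron~1, $N$ is Poisson with mean $cM$. Hence $\langle N^2\rangle=2c^2+c$, and Eq.~\eqref{eq:GP2} fails for every $c>0$.
\end{example}

The missing term $c$ is the firing noise of neuron~2. The following functions account for such noise at all orders.

\begin{definition}[Propagated test functions]\label{def:g}
Given $f_1,\dots,f_p$, define $g_S$ for non-empty $S\subset I_p$ by $g_{\{r\}}=Rf_r$ and, for $|S|\geq2$,
\begin{equation}\label{eq:g}
 g_S=KR\,b_S\ ,\qquad b_S=\sum_{\substack{\Psi\in\cP(S)\\|\Psi|\geq2}}\ \prod_{T\in\Psi}g_T\ .
\end{equation}
Let also $h_S=\sum_{\Psi\in\cP(S)}\prod_{T\in\Psi}g_T$. Thus $h_{\{r\}}=Rf_r$, and for $|S|\geq2$ we have $h_S=b_S+g_S=Rb_S$ and $g_S=Kh_S$.
\end{definition}

On the whole time axis, the drive alone does not determine the output: some critical Hawkes processes fire forever with $\mu=0$ \citep{BM}. Any input-output mapping therefore needs a condition on the remote past.

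\begin{assumption}[Remote past]\label{as:past}
At least one of the following holds.
\begin{itemize}
\item[(a)] Almost surely, there are finitely many spikes before time $0$.
\item[(b)] The mean rate $\langle\nu\rangle$ is locally integrable and equals $\teps\ast\langle\mu\rangle$ almost everywhere.
\end{itemize}
\end{assumption}

Condition (a) covers networks started from rest, stable or not. The equality in (b) is just Eq.~\eqref{eq:GP} for $p=1$, so it is necessary for the theorem below when the mean rate is locally integrable. It holds in the usual stable regime, where $\langle\nu\rangle$ is bounded and the matrix $(\int\epsilon_{ij})$ has spectral radius below $1$. Indeed, Eq.~\eqref{eq:int} gives $\langle\nu\rangle=\langle\mu\rangle+\epsilon\ast\langle\nu\rangle$, and on iteration the remainder $\epsilon^{\ast k}\ast\langle\nu\rangle$ tends to zero.

\begin{theorem}[Corrected mapping for recurrent connections]\label{th:rec}
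Consider a Hawkes network that satisfies Assumption~\ref{as:past}. For all $p\geq1$ and all test functions, the following equalities hold in $[0,\infty]$:
\begin{align}
 Y^p[f_1,\dots,f_p]
 &=\sum_{\Phi\in\cP_p}D^{|\Phi|}[h_S:S\in\Phi]\label{eq:recD}\\
 &=\sum_{\Phi\in\cP_p}Y^{|\Phi|,\epsilon=0}[g_S:S\in\Phi]\ .\label{eq:recY}
\end{align}
The right-hand side of Eq.~\eqref{eq:GP2} is the term of Eq.~\eqref{eq:recY} in which all blocks are singletons.
\end{theorem}

\begin{proofof}{Theorem~\ref{th:rec}}
\emph{Step 1: choosing parents.}
Given $(x,\lambda,y)$, let each spike $z$ independently choose the parent $w\in y$ with probability $\epsilon(z,w)/\nu(z)$, or no parent with probability $\mu(z)/\nu(z)$. These probabilities sum to $1$, and a parent is earlier than its child. Let $y^*\subset y$ be the set of spikes with finitely many ancestors. Every spike or vertex counts as one of its own ancestors.

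A \emph{genealogy} of $S\subset I_p$ is a finite rooted forest with labelled vertices $v_r$ ($r\in S$), not necessarily distinct, in which every vertex is an ancestor of some $v_r$. We keep one genealogy from each isomorphism class. An isomorphism between two genealogies is unique, since it preserves labels and parents.

A $p$-tuple of spikes in $y^*$, together with its ancestors, forms a genealogy of $I_p$. The $p$-tuples are therefore in bijection with the pairs $(V,\bz)$, where $V$ is a genealogy of $I_p$ and $\bz\in y^V_{\neq}$ agrees with the choices. Agreement means that $z_v$ chose no parent if $v$ is a root, and chose $z_{\pi(v)}$ otherwise. It has conditional probability $\prod_v W_v(\bz)/\nu(z_v)$. Averaging over the choices and applying Proposition~\ref{prop:cancel} gives
\begin{equation}\label{eq:forest}
 \Ex{\prod_{r=1}^p y^*[f_r]}=\Ex{\sum_V\int_{E^V}\prod_{r=1}^pf_r(z_{v_r})\prod_{v\in V}W_v(\bz)\,\dd\bz}\ .
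\end{equation}

\emph{Step 2: summing over genealogies.}
Consider a genealogy of $S$ that is a single tree. Hold its root at $z$, and integrate $\prod_{r\in S}f_r(z_{v_r})\prod_{v\neq\mathrm{root}}W_v(\bz)$ over the other vertices. We show by induction on $|S|$ that the sum of these integrals over all such trees is $h_S(z)$.

For $S=\{r\}$ the trees are paths, and the sum is $\sum_kK^kf_r=h_{\{r\}}$. For $|S|\geq2$, let $u$ be the last common ancestor of the labelled vertices. It splits $S$ into a partition $\Psi$ with at least two blocks: each label carried by $u$ forms a singleton, and each child of $u$ gives the block of labels in its subtree. For a given $\Psi$, the subtrees can be chosen independently.
\begin{itemize}
\item A block $T$ with $|T|\geq2$ belongs to a child, and contributes $Kh_T=g_T$.
\item A block $\{r\}$ is carried by $u$ or belongs to a child, and contributes $f_r+KRf_r=g_{\{r\}}$.
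\end{itemize}
Summing over $\Psi$ gives $b_S(z_u)$. The rest of the tree is a path of any length $k\geq0$ from the root to $u$, so the total is $\sum_kK^kb_S=h_S$.

A genealogy of $I_p$ consists of a partition $\Phi\in\cP_p$ and one tree for each block. Integrating each root against its weight $\mu$ turns Eq.~\eqref{eq:forest} into
\begin{equation}\label{eq:star}
 \Ex{\prod_{r=1}^p y^*[f_r]}=\sum_{\Phi\in\cP_p}\Ex{\prod_{S\in\Phi}\mu[h_S]}\ .
\end{equation}

\emph{Step 3: conclusion.}
Under condition (a), clearly $y^*=y$. Under (b), apply Eq.~\eqref{eq:star} with $p=1$ to the indicator $f$ of a bounded window:
\[
 \langle y^*[f]\rangle=\langle\mu[Rf]\rangle=(\teps\ast\langle\mu\rangle)[f]=\langle\nu[f]\rangle=\langle y[f]\rangle<\infty\ .
\]
Since $y^*\subset y$, again $y^*=y$ almost surely. This proves Eq.~\eqref{eq:recD}.

To obtain Eq.~\eqref{eq:recY}, note that choosing a partition and then grouping its blocks is the same as choosing a coarser partition and then splitting each block. Hence, for any function $F$ of collections of blocks,
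\begin{equation}\label{eq:regroup}
 \sum_{\Phi\in\cP_p}\ \sum_{\Pi\in\cP(\Phi)}\ \prod_{\Psi\in\Pi}F(\Psi)
 =\sum_{\Theta\in\cP_p}\ \prod_{S\in\Theta}\ \sum_{\Psi\in\cP(S)}F(\Psi)\ .
\end{equation}
(\citet{GP} use this regrouping for cumulants.) Take $F(\Psi)=\mu[\prod_{T\in\Psi}g_T]$ and average. By Theorem~\ref{th:aff}, the left-hand side becomes the sum in Eq.~\eqref{eq:recY}. By the definition of $h_S$, the right-hand side becomes the sum in Eq.~\eqref{eq:recD}.
\end{proofof}

\begin{corollary}[Range of validity of the convolution formula]\label{cor:valid}
Under Assumption~\ref{as:past}, the right-hand side of Eq.~\eqref{eq:GP2} is a lower bound for the left-hand side, with equality for $p=1$. Fix $p\geq2$ and suppose that the spike counts in bounded windows have finite moments of order $p$. Then Eq.~\eqref{eq:GP2} holds for all test functions if and only if, almost surely, $\epsilon\ast y=0$ almost everywhere.
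\end{corollary}

\begin{proofof}{Corollary~\ref{cor:valid}}
The first claim holds because the terms of Eq.~\eqref{eq:recY} are non-negative. Next, the case $p=1$ and $KR=RK$ give, for any test function $b$,
\begin{equation}\label{eq:gap}
 Y^{1,\epsilon=0}[KRb]=Y^1[Kb]=\langle(\epsilon\ast y)[b]\rangle\ .
\end{equation}
Suppose that Eq.~\eqref{eq:GP2} holds when all $f_r$ equal the indicator $f$ of a bounded window. Both sides are finite, so the term $\Phi=\{I_p\}$ of Eq.~\eqref{eq:recY} is zero. Since $b_{I_p}\geq(Rf)^p\geq f$, Eq.~\eqref{eq:gap} gives $\langle(\epsilon\ast y)[f]\rangle=0$, and the window is arbitrary.

Conversely, let $\epsilon\ast y=0$. For $|S|\geq2$, Eq.~\eqref{eq:gap} shows that the sum of $g_S$ over the uncoupled spikes is almost surely zero. Only the partition into singletons then contributes to Eq.~\eqref{eq:recY}.
\end{proofof}

\begin{remark}[The error in the original induction]
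\citet{GP} derive an equation for the moment on the region $t_1\leq\dots\leq t_p$. They solve it by convolving with $\teps$ in $t_p$, which requires the equation for $t_p<t_{p-1}$ as well. They also move the factor $\delta(t_p-t_{p-1})$ inside a convolution in $t_{p-1}$. For one neuron and $p=2$, this replaces the diagonal mass $\teps\ast\lambda$ by $\lambda$.
\end{remark}

\subsection{Examples at low orders}

In both examples, Assumption~\ref{as:past} holds and the moments involved are finite.

\begin{example}[Second order]
Since $h_{\{1,2\}}=R(Rf_1\cdot Rf_2)$, Eq.~\eqref{eq:recD} gives
\[
 Y^2[f_1,f_2]=D^2[Rf_1,Rf_2]+\int(\teps\ast\langle\mu\rangle)(z)\,Rf_1(z)\,Rf_2(z)\,\dd z\ .
\]
For a deterministic drive, the integral is the covariance. It agrees with the classical stationary formula \citep[Eq.~37]{JHR} and with the formula for a process started from rest \citep[Theorem~2.4(i)]{HR}. Eq.~\eqref{eq:GP} has the mean drive $\langle\mu\rangle$ in this integral, where the output rate $\teps\ast\langle\mu\rangle$ should be.
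\end{example}

\begin{example}[Single neuron with self-excitation]
Let $\int\epsilon=c<1$, and let the drive be deterministic with finite integral $\ell$. For $f_r=1$, all the functions of Definition~\ref{def:g} are constant:
\[
 h_{\{1\}}=\frac1{1-c}\ ,\qquad h_{\{1,2\}}=\frac1{(1-c)^3}\ ,\qquad h_{\{1,2,3\}}=\frac{1+2c}{(1-c)^5}\ .
\]
Multiplied by $\ell$, these are the mean, variance and third central moment of the total spike count. Eq.~\eqref{eq:GP} gives $\ell/(1-c)^p$ for $p=1,2,3$ instead. Its relative error on the variance is $c$.
\end{example}

\section{Consequences for cumulants}

Let $\xi_1,\dots,\xi_q$ be random variables whose products over subsets of $I_q$ are all integrable. Their joint cumulants $\kappa$ are determined, by induction on $|U|$, by the relations
\begin{equation}\label{eq:cumdef}
 \Ex{\prod_{r\in U}\xi_r}=\sum_{\Theta\in\cP(U)}\ \prod_{S\in\Theta}\kappa(\xi_r:r\in S)\ ,\qquad\emptyset\neq U\subset I_q\ .
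\end{equation}
A bar marks the cumulant that corresponds to a moment. For example, $\bar Y^p[f_1,\dots,f_p]=\kappa(y[f_1],\dots,y[f_p])$.

\begin{theorem}[Corrected mappings for cumulants]\label{th:cum}
Suppose that Assumption~\ref{as:past} holds or that $\epsilon=0$, and let $\langle y[f_r]^p\rangle<\infty$ for $r\in I_p$. Then
\begin{equation}\label{eq:cum}
 \bar Y^p[f_1,\dots,f_p]=\sum_{\Phi\in\cP_p}\bar D^{|\Phi|}[h_S:S\in\Phi]
 =\sum_{\Phi\in\cP_p}\bar Y^{|\Phi|,\epsilon=0}[g_S:S\in\Phi]\ .
\end{equation}
If $x$ and $\lambda$ are independent, then $\bar D=\bar\Gamma+\bar\Lambda$ in this formula, and $\bar\Gamma^{|\Phi|}[h_S:S\in\Phi]=\bar X^{|\Phi|}[Gh_S:S\in\Phi]$.
\end{theorem}

\begin{proofof}{Theorem~\ref{th:cum}}
Eqs.~\eqref{eq:recD} and \eqref{eq:recY} hold for every subfamily of $f_1,\dots,f_p$; when $\epsilon=0$ they reduce to Theorem~\ref{th:aff}. Their terms are finite by H\"older's inequality, so all the cumulants in Eq.~\eqref{eq:cum} are defined. Expand each moment in Eq.~\eqref{eq:recD} by Eq.~\eqref{eq:cumdef}, and apply Eq.~\eqref{eq:regroup} with $F(\Psi)=\bar D^{|\Psi|}[h_T:T\in\Psi]$:
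\[
 Y^p[f_1,\dots,f_p]=\sum_{\Theta\in\cP_p}\ \prod_{S\in\Theta}\Big(\sum_{\Psi\in\cP(S)}\bar D^{|\Psi|}[h_T:T\in\Psi]\Big)\ .
\]
The same holds for every subfamily, so the inner sums satisfy the relations that determine the cumulants of the $y[f_r]$. This proves the first expression. The second follows in the same way from Eq.~\eqref{eq:recY}.

For independent inputs, substitute $\bar\Gamma+\bar\Lambda$ for $\kappa$ in Eq.~\eqref{eq:cumdef} and multiply out. The result is the right-hand side of Eq.~\eqref{eq:drive}, whence $\bar D=\bar\Gamma+\bar\Lambda$. The last claim holds because $(\gamma\ast x)[h]=x[Gh]$.
\end{proofof}

For $\epsilon=0$ we have $h_S=\prod_{r\in S}f_r$, and we recover the first two mappings in Theorem~3 of \citet{GP}. Their third mapping is Eq.~\eqref{eq:GP} for cumulants. It fails in Example~\ref{ex:counter}, where the variance is $c^2+c$ and not $c^2$. For a deterministic drive, only $\Phi=\{I_p\}$ contributes to the first sum in Eq.~\eqref{eq:cum}, so that $\bar Y^p[f_1,\dots,f_p]=\mu[h_{I_p}]$. This is the formula that follows Proposition~3.5 of \citet{Pri}. Unfolding the recursion~\eqref{eq:g} gives the trees of \citet{JHR}.

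\section{Discussion}

Eq.~\eqref{eq:GP} treats the recurrent network as a deterministic filter of the spikes evoked by the drive. However, the spikes evoked by recurrent connections are random too, and their noise is filtered in turn. The blocks of size at least two in Eq.~\eqref{eq:recY} describe this noise. The operator viewpoint of \citet{GP} survives the correction. Under Assumption~\ref{as:past}, the moment $Y^p$ is still a linear function of the uncoupled moments, with coefficients that depend only on $\epsilon$. It now involves all orders up to $p$.

The proof uses one probabilistic property of the network, Eq.~\eqref{eq:int}, which is its definition. The route through generating functionals must first identify the network with a branching process, and must then justify a series expansion and the inversion of $1-K$. Here the genealogy is drawn on the given spikes, so there is no second process to identify. The operator $R$ arises as a sum over path lengths, so there is no equation to solve. All terms are non-negative, so no convergence estimate is needed. For these reasons the same argument covers unstable networks started from rest and inputs without exponential moments.

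Non-negativity is also the limit of the method. With inhibitory kernels the ratios $\epsilon(z,w)/\nu(z)$ are no longer probabilities, and we make no claim about the rectified networks that \citet{GP} examined by simulation.

\end{document}
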